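\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,algorithm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\Primal}{\mathbb{Q}}
\newcommand{\Dual}{\mathbb{D}}
\newcommand{\diag}{\operatorname{diag}}

\title{The Exact Noise Threshold of Ellipsoidal Rounding
for Separable Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much noise, measured in the matrix 2-norm, a separable matrix
can contain before its basis columns cease to be identifiable. Mizutani proved
that ellipsoidal rounding finds these columns if the noise is below
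$\sigma(1-\mu)/4$, where $\sigma$ is the smallest singular value of the basis
matrix and $\mu$ is the largest length of a nonbasis weight vector. We show
that the exact threshold of his algorithm is
$\sigma(1-\mu^2)/(2\sqrt{1+\mu^2})$, and that no algorithm has a larger
threshold that is valid for all ranks. For each individual rank, we give the
optimal threshold in closed form and attain it by centering the data. Finally,
we show that a different enclosing ellipsoid makes the preliminary singular
value decomposition unnecessary. The resulting algorithm keeps at least $8/9$
of the rank-independent threshold, and needs the noise to be bounded only on
the basis columns together with one further column at a time. For Gaussian
noise on $m$ data points, the admissible standard deviation thereby grows from
order $1/\sqrt{m}$ to order $1/\sqrt{\log m}$.
\end{abstract}

\section{Introduction}

This paper studies the limit of exact recovery in nonnegative matrix
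factorization (NMF) under noisy separability. General NMF is NP-hard
\cite{Vav09}, but Arora et al.\ \cite{Aro12} showed that the separability
condition of Donoho and Stodden \cite{Don03} makes it tractable. A
{\it noisy separable matrix} has the form
\begin{equation} \label{Eq: model}
 M = FW + N, \qquad F \in \Real^{d \times r}_+, \qquad
 W = (I, K)\Pi \in \Real^{r \times m}_+ ,
\end{equation}
where $\Pi$ is a permutation matrix and the noise $N$ is an arbitrary real
matrix. We call $F$ the {\it basis matrix} and the columns $y_1,\ldots,y_m$ of
$M$ the {\it data points}. The positions in $W$ of the $r$ columns of $I$ form
the {\it basis index set} $\IC^*$.

\begin{prob} \label{Prob}
Given $M$ of the form (\ref{Eq: model}) and the number $r$, find $\IC^*$.
\end{prob}

Mizutani \cite{Miz14} introduced {\it ellipsoidal rounding} (ER) for this task.
It reduces the dimension by a singular value decomposition (SVD) and then
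reports the points on the boundary of a minimum-volume enclosing ellipsoid
(MVEE). The main theorem of that paper (Theorem 2 in the arXiv version) assumes
\begin{equation} \label{Eq: old}
 \|N\|_2 < \epsilon, \qquad \epsilon = \frac{\sigma(1-\mu)}{4},
\end{equation}
where $\sigma$ is the smallest singular value of $F$ and $\mu$ is the largest
length of a column of $K$. Its proof shows that ER returns $\IC^*$, so that the
selected columns are within $\epsilon$ of $F$.

Our main contribution is to replace (\ref{Eq: old}) by the best possible
condition. Theorem \ref{Theo: upper} gives the noise levels tolerated by ER and
by a centered variant. Theorem \ref{Theo: lower} shows that both levels are
exact, and that at the second one the data no longer determine $\IC^*$. Hence,
the centered variant is optimal among all algorithms, whatever their running
time, for every $r \ge 2$, every $\mu<1$, and all $d, m > r$.

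Any condition on $\|N\|_2$ becomes more demanding as data points are added.
Our second contribution, Theorem \ref{Theo: local}, replaces $\|N\|_2$ by the
largest norm of certain submatrices with $r+1$ columns. The algorithm behind it
solves one convex problem on the original data. This responds to the closing
question of \cite{Miz14}, which asks for an enclosing set that can be used
without first reducing the dimension.

Section \ref{Sec: outline} outlines the algorithms and compares our results
with earlier ones. Section \ref{Sec: review} recalls two enclosing ellipsoid
problems. Section \ref{Sec: analysis} establishes the exact thresholds, and
Section \ref{Sec: direct} treats the algorithm without dimension reduction.
Section \ref{Sec: concluding} lists the remaining questions.

\subsection{Notation and Symbols}

We write $\|\cdot\|_2$ for the Euclidean norm and the matrix 2-norm,
$\sigma_j(X)$ for the $j$th largest singular value of $X$, and $X^+$ for the
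pseudoinverse. The columns of $X$ with indices in $\IC$ form $X(\IC)$.
Horizontal and vertical concatenations are written $(X,Y)$ and $(X;Y)$. The
all-ones vector is $e$ and the $j$th unit vector is $e_j$; their dimensions
follow from the context. For symmetric matrices, $X \preceq Y$ means that $Y-X$
is positive semidefinite. A real function is applied to a symmetric matrix by
applying it to the eigenvalues.

\section{Outline of the Algorithms and Comparison with Existing Results}
\label{Sec: outline}

We first fix the setting, then explain the ideas, and finally place the results
in the literature.

\subsection{Preliminaries}

Let $r \ge 2$ and $\ell = m-r \ge 1$, and let $k_1,\ldots,k_\ell$ be the
columns of $K$. Put
\[
 \sigma = \sigma_r(F), \qquad \mu = \max_i \|k_i\|_2 .
\]
The following assumption is in force throughout the paper.

\begin{assump} \label{Assump}
Each column of $W$ sums to one, $F$ has rank $r$, and $\mu<1$.
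\end{assump}

The first two conditions are those of \cite{Miz14}, and (\ref{Eq: old}) cannot
hold without the third. Note that $\mu \ge 1/\sqrt r$. Split
$N\Pi^{-1} = (N^{(1)}, n_1,\ldots,n_\ell)$, where $N^{(1)}$ has $r$ columns.
With a suitable order of its columns, $M(\IC^*) = F+N^{(1)}$. We will also use
\begin{equation} \label{Eq: nu}
 \bar\sigma = \min\{\|Fx\|_2 : \|x\|_2=1,\ e^\top x=0\}, \qquad
 \nu = \max_i \|(N^{(1)}, n_i)\|_2 .
\end{equation}
They satisfy $\bar\sigma \ge \sigma$ and $\nu \le \|N\|_2$. Both gaps can be
arbitrarily large. For the first, take $F=\diag(1,t)$ with small $t>0$. For the
second, take an $N$ with equal columns, so that
$\|N\|_2=\nu\sqrt{m/(r+1)}$.

Our thresholds are given by one formula with a parameter
$\theta \in \{0,1/r\}$. Let
\begin{equation} \label{Eq: phi}
 a=\sqrt{1-\theta}, \quad b=\sqrt{\mu^2-\theta}, \quad h=a-b, \qquad
 \phi_\theta(\mu)=\frac{h(2-ah)}{2\sqrt{1+\mu^2}} .
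\end{equation}
In particular,
\[
 \phi_0(\mu)=\frac{1-\mu^2}{2\sqrt{1+\mu^2}} .
\]

\subsection{Outline of the Algorithms}

ER succeeds if, after the dimension reduction, every nonbasis point is a linear
combination of the basis points with a coefficient vector of length less than
one. The analysis in \cite{Miz14} treats the truncation error of the SVD as
additional noise. We instead use the fact that each coefficient vector gives a
vector orthogonal to the leading right singular vectors of $M$. A matrix
inequality controls all such vectors. It records that a data point stabilizes
the singular subspace in the direction of its own weight vector, and this is
what yields the exact constant.

{\it Centered ER} (CER) subtracts the mean of the data, reduces the dimension
to $r-1$, and appends a coordinate equal to one. The coefficient vectors then
sum to one even in the presence of noise. ER and CER correspond to $\theta=0$
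and $\theta=1/r$ in (\ref{Eq: phi}).

{\it Direct ER} (DER) encloses the data in $\Real^d$ by an ellipsoid for which
the product of the $r$ longest semi-axes is minimum. It reads the basis indices
from the Lagrange multipliers.

\subsection{Related Work}

Two families of algorithms have guarantees close to ours.
\begin{itemize}
\item {\bf Linear programming.}
Hottopixx \cite{Bit12} recovers the basis columns at a noise level that
decreases with $r$. Gillis and Luce \cite[Theorem 1]{GL14} removed this
dependence. For normalized data, their condition is
$\|N\|_1 \le \kappa(1-\beta)/15$, where $\|N\|_1$ is the largest 1-norm of a
column, $\kappa$ is an $\ell_1$ measure of the conditioning of $F$, and $\beta$
is the largest entry of $K$. They proved it tight for their algorithm up to a
constant factor.

\item {\bf Successive projection.}
Gillis and Vavasis analyzed the successive projection algorithm \cite{GV14} and
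preconditioned it with the MVEE when $d=r$ \cite{GV15}. For general $d$,
Mizutani \cite{Miz16} showed that $\|N\|_2 \le \sigma/(1225\sqrt r)$ gives an
error of at most $(432\,\sigma_1(F)/\sigma+4)\|N\|_2$ in each column. Barbarino
and Gillis \cite{BG24} proved that error bounds of this kind are tight in order
for these algorithms. These results concern approximate recovery. Unlike ours,
they allow duplicates of the basis columns.
\end{itemize}

We borrow several ideas. Proposition \ref{Prop: active} is from \cite{Miz14}.
Translating and lifting the data is standard in MVEE computation \cite{Kha96}
and has been used to improve successive projection \cite{Aro13,BG24}. Lemma
\ref{Lemm: subspace} is a direction-dependent estimate of the $\sin 2\Theta$
type of Davis and Kahan \cite{DK70}. Like the classical bounds
\cite{DK70,Wed72}, it starts from the off-diagonal blocks of the perturbation.
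The ellipsoid used by DER and its dual problem were introduced by Nikolov
\cite{Nik15} to approximate largest simplices, and were studied further by Li
and Xie \cite{LX20}. Our contribution there is the recovery guarantee.

\subsection{Comparison with Existing Results}

The table lists sufficient conditions for returning $\IC^*$, where
\begin{equation} \label{Eq: chi}
 \chi(\mu)=\frac{1-\mu}{1-\mu+\sqrt{1+\mu^2}} .
\end{equation}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Algorithm & Condition & Sharpness \\
\hline
ER, \cite{Miz14} & $\|N\|_2<\sigma(1-\mu)/4$ & \\
ER, Theorem \ref{Theo: upper} & $\|N\|_2<\sigma\phi_0(\mu)$
  & exact for ER; optimal as $r\to\infty$ \\
CER, Theorem \ref{Theo: upper} & $\|N\|_2<\bar\sigma\phi_{1/r}(\mu)$
  & optimal for every $r$ \\
DER, Theorem \ref{Theo: local} & $\nu<\sigma\chi(\mu)$
  & at least $8/9$ of optimal as $r\to\infty$ \\
\hline
\end{tabular}
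\end{center}
Here, ``optimal'' refers to all algorithms. None of the three algorithms needs
to know $\sigma$, $\mu$ or the noise level.

The level $\phi_0(\mu)$ exceeds $(1-\mu)/4$ by the factor
$2(1+\mu)/\sqrt{1+\mu^2}$, which lies between $2$ and $2\sqrt2$. Centering adds
to this. For $\mu=3/4$, the level of \cite{Miz14} is $0.0625$, whereas
$\phi_0=0.175$ and $\phi_{1/2}\approx 0.307$. Replacing $\sigma$ by
$\bar\sigma$, or $\|N\|_2$ by $\nu$, can gain an unbounded factor. The loss in
the constant of DER is small, since
\begin{equation} \label{Eq: ratio}
 \frac{\phi_0(\mu)}{\chi(\mu)}
 =\frac{1+\mu}{2}+\frac{1-\mu^2}{2\sqrt{1+\mu^2}}
 \le 1+\frac{\mu-\mu^2}{2}\le\frac98 .
\end{equation}
Like $\nu$, the noise measure of \cite{GL14} does not accumulate over the
columns. That result is stated in other norms and parameters, and we do not
claim that ours implies it.

\section{Review of Formulations for Enclosing Ellipsoids}
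\label{Sec: review}

For $P=(p_1,\ldots,p_m)\in\Real^{r\times m}$ of rank $r$, the origin-centered
MVEE of the columns is $\{x : x^\top L x\le1\}$, where $L$ solves
\[
 \Primal(P): \quad \mbox{minimize } -\log\det L \quad
 \mbox{subject to } p_i^\top L p_i\le 1 \ (i=1,\ldots,m),\ L\succ0 .
\]
An index is {\it active} if its constraint holds with equality at the optimum.
The next fact is contained in the proof of Proposition 1 of \cite{Miz14}.

\begin{prop} \label{Prop: active}
Let $P=(G,Gx_1,\ldots,Gx_\ell)$, where $G$ is nonsingular and $\|x_i\|_2\le1$
for all $i$. The active indices of $\Primal(P)$ are $1,\ldots,r$ and those
$r+i$ for which $\|x_i\|_2=1$.
\end{prop}
\begin{proof}
For feasible $L$, the diagonal entries of $G^\top LG$ are at most one.
Hadamard's inequality gives $\det(G^\top LG)\le1$, with equality only if
$G^\top LG=I$. Thus, the feasible matrix $(GG^\top)^{-1}$ is the unique
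optimum. Its constraint value at $Gx_i$ is $\|x_i\|_2^2$.
\end{proof}

We next recall the formulation of \cite{Nik15}. For a $d$-by-$d$ matrix
$L\succ0$, let $f(L)$ be minus the sum of the logarithms of its $r$ smallest
eigenvalues. This function is convex. Minimizing it subject to
$y_i^\top Ly_i\le1$ for all $i$ minimizes the product of the $r$ longest
semi-axes of an origin-centered ellipsoid containing the data. The dual problem
is
\[
 \Dual(M): \quad \mbox{maximize } g(u) \quad
 \mbox{subject to } e^\top u=r,\ u\ge0,
\]
where
\begin{equation} \label{Eq: g}
 g(u)=\inf_{L\succ0}\Bigl\{f(L)+\sum_{i=1}^m u_i\,(y_i^\top Ly_i-1)\Bigr\}.
\end{equation}
The function $g$ is concave. Its value and a supergradient have closed forms in
terms of the eigendecomposition of $\sum_i u_iy_iy_i^\top$, so $\Dual(M)$ can
be solved to a prescribed accuracy by standard convex optimization methods
\cite{Nik15,LX20}. Our proofs use only the definition (\ref{Eq: g}).

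\section{Description and Analysis of the Algorithms}
\label{Sec: analysis}

Algorithm \ref{Alg: ER} describes ER, which is Algorithm 1 of \cite{Miz14},
together with CER.

\begin{algorithm}[ht]
\caption{Ellipsoidal Rounding (ER) and Centered ER (CER)} \label{Alg: ER}
\textbf{Input:} $M\in\Real^{d\times m}$ and $r$. \quad
\textbf{Output:} $\IC$.
\begin{enumerate}
\item[\textbf{1:}] For ER, set $\rho=r$ and $J=I$.
 For CER, set $\rho=r-1$ and $J=I-ee^\top/m$.
\item[\textbf{2:}] Compute the rank-$\rho$ truncated SVD $U\Sigma V^\top$ of
 $MJ$, where $\Sigma$ is $\rho$-by-$\rho$. Set $P=\Sigma V^\top$ for ER, and
 $P=(\Sigma V^\top;e^\top)$ for CER.
\item[\textbf{3:}] Return the set $\IC$ of active indices of $\Primal(P)$.
\end{enumerate}
\end{algorithm}

We analyze the two versions together, with $\theta=0$ for ER and $\theta=1/r$
for CER. In addition to (\ref{Eq: phi}), we use
\begin{equation} \label{Eq: spq}
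 s=1+\frac{b^2}{1+\theta}=\frac{1+\mu^2}{1+\theta}, \qquad
 p=\frac{h^2}{2}, \qquad q=\frac{ah}{2}.
\end{equation}
We have $0<h\le a\le1$ and $h<1$. Hence, $p$ and $q$ lie in $(0,1/2)$.

\subsection{Robustness for a Noisy Separable Matrix}

We begin with elementary properties of the threshold.

\begin{lemm} \label{Lemm: phi}
For $1/\sqrt r\le\mu<1$, the following hold.
\begin{enumerate}
\item[a)] $\phi_\theta(\mu)^2=p(1-p/s)$.
\item[b)] $\phi_\theta(\mu)^2\le q(1-q)$. In particular, $\phi_\theta(\mu)<1/2$.
\item[c)] $\phi_\theta$ is decreasing in $\mu$, and
 $\phi_{1/r}(\mu)\ge\phi_0(\mu)$.
\end{enumerate}
\end{lemm}
\begin{proof}
We use the identities $1+\theta=2-a^2$ and $1+\mu^2=2-2ah+h^2$.

a) They give $2(1+\theta)(s-p)=(2-ah)^2$. Therefore,
$p(s-p)/s=h^2(2-ah)^2/(4(1+\mu^2))$.

b) Since $q(1-q)=ah(2-ah)/4$, the claim follows from
\[
 a(1+\mu^2)-h(2-ah)=2(a-h)(1-ah)\ge0 .
\]

c) The numerator $h(2-ah)$ increases with $h\in[0,1]$, and $h$ decreases with
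$\mu$. The denominator increases with $\mu$. Finally,
$h=(1-\mu^2)/(a+b)\ge1-\mu$, so $h(2-ah)\ge h(2-h)\ge1-\mu^2$.
\end{proof}

Fix $0<\epsilon<1/2$. For $\lambda\ge1$, let $\psi(\lambda)$ be the unique
solution of
\begin{equation} \label{Eq: psi}
 x(1-x/\lambda)=\epsilon^2, \qquad 0<x<1/2 .
\end{equation}
It exists because the left side increases on $[0,1/2]$ from $0$ to at least
$1/4$. The next lemma is our main tool.

\begin{lemm} \label{Lemm: subspace}
Let $\bar M=\bar F\bar W+\bar N$ with $\bar F\in\Real^{d\times\rho}$ and
$\bar W\in\Real^{\rho\times m}$. Suppose that
\[
 \bar F^\top\bar F\succeq I, \qquad \bar W\bar W^\top\succeq S\succeq I, \qquad
 \|\bar N\|_2\le\epsilon .
\]
Let $U\Sigma V^\top$ be the rank-$\rho$ truncated SVD of $\bar M$. Then
$\Sigma$ is nonsingular, and
\[
 E:=\bar W(I-VV^\top)\bar W^\top\preceq\psi(S).
\]
\end{lemm}
\begin{proof}
The matrix $\bar F\bar W$ has rank $\rho$, and its nonzero singular values are
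at least one. By Weyl's inequality, the first $\rho$ singular values of
$\bar M$ are at least $1-\epsilon$, and the others are at most
$\epsilon<1-\epsilon$. So $\Sigma$ is nonsingular and $VV^\top$ is unique.

Put $F_1=UU^\top\bar F$, $F_2=(I-UU^\top)\bar F$ and
$H=\bar WVV^\top\bar W^\top$. Since $UU^\top\bar M(I-VV^\top)$ and
$(I-UU^\top)\bar MVV^\top$ vanish,
\[
 F_1\bar W(I-VV^\top)=-UU^\top\bar N(I-VV^\top), \quad
 F_2\bar WVV^\top=-(I-UU^\top)\bar NVV^\top .
\]
Consequently,
\begin{equation} \label{Eq: blocks}
 F_1EF_1^\top\preceq\epsilon^2I, \qquad F_2HF_2^\top\preceq\epsilon^2I .
\end{equation}
We also have $F_1^\top F_1+F_2^\top F_2\succeq I$ and $E+H\succeq S$.

We claim that, for every symmetric $X$,
\begin{equation} \label{Eq: step}
 E\preceq X\preceq\tfrac12 I \quad\Longrightarrow\quad
 E\preceq\Phi(X)\preceq c_0I,
\end{equation}
where
\[
 \Phi(X)=\epsilon^2\bigl(I-\epsilon^2(S-X)^{-1}\bigr)^{-1}, \qquad
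 c_0=\frac{\epsilon^2}{1-2\epsilon^2}<\frac12 .
\]
Indeed, $H\succeq S-X\succeq\frac12I$. The second inequality of
(\ref{Eq: blocks}) gives $\|F_2(S-X)^{1/2}\|_2\le\epsilon$, that is,
$F_2^\top F_2\preceq\epsilon^2(S-X)^{-1}$. Hence,
\[
 F_1^\top F_1\succeq C:=I-\epsilon^2(S-X)^{-1}\succeq(1-2\epsilon^2)I .
\]
The first inequality of (\ref{Eq: blocks}) now gives
$\|C^{1/2}E^{1/2}\|_2\le\|F_1E^{1/2}\|_2\le\epsilon$. Thus,
$E\preceq\epsilon^2C^{-1}\preceq c_0I$, which proves (\ref{Eq: step}).

For $0\le t\le1$, let $E_t$ be the matrix obtained in place of $E$ when
$\bar N$ is replaced by $t\bar N$. The gap between the singular values persists
on $[0,1]$, so $E_t$ is continuous in $t$. Moreover, $E_0=0$, because
$\bar F\bar W$ and $\bar W$ have the same row space. Applying (\ref{Eq: step})
to $E_t$ with $X=\frac12I$ shows that $\|E_t\|_2$ never lies in $(c_0,1/2]$.
It follows that $\|E\|_2\le c_0$.

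Now set $X_0=\frac12I$ and $X_{j+1}=\Phi(X_j)$. By (\ref{Eq: step}) and
induction, $E\preceq X_j\preceq\frac12I$ for all $j$. On an eigenspace of $S$
with eigenvalue $\lambda$, the matrix $X_j$ acts as a scalar $x_j>0$, where
\[
 x_0=\frac12, \qquad
 x_{j+1}=\frac{\epsilon^2}{1-\epsilon^2/(\lambda-x_j)} .
\]
The right side increases with $x_j\in[0,1/2]$, and $x_1\le c_0<x_0$. So the
sequence decreases to a fixed point $x$. The fixed point equation simplifies to
$x(\lambda-x)=\epsilon^2\lambda$, which means $x=\psi(\lambda)$. Therefore,
$X_j\to\psi(S)$ and $E\preceq\psi(S)$.
\end{proof}

The following lemma connects $\psi$ with the threshold.

\begin{lemm} \label{Lemm: ball}
Let $0<\epsilon<\phi_\theta(\mu)$. Let $\bar k,\bar x\in\Real^\rho$ satisfy
$\|\bar k\|_2=b$ and $\|\bar x\|_2\ge a$, and put
$S=I+\bar k\bar k^\top/(1+\theta)$. Then
\[
 (\bar x-\bar k)^\top\psi(S)^{-1}(\bar x-\bar k)>1+\theta+\|\bar x\|_2^2 .
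\]
\end{lemm}
\begin{proof}
Lemma \ref{Lemm: phi} and the monotonicity of the left side of (\ref{Eq: psi})
give $\psi(s)<p$ and $\psi(1)<q$. Write $\bar k=bw$ with a unit vector $w$, and
let $c=w^\top\bar x$. The eigenvalue of $S$ is $s$ on $w$ and $1$ on its
orthogonal complement. Since $b<a$, we have $\bar x\ne\bar k$, and hence
\begin{align*}
 (\bar x-\bar k)^\top\psi(S)^{-1}(\bar x-\bar k)
 &=\frac{(c-b)^2}{\psi(s)}+\frac{\|\bar x\|_2^2-c^2}{\psi(1)} \\
 &>\frac2h\left(\frac{(c-b)^2}{h}+\frac{\|\bar x\|_2^2-c^2}{a}\right).
\end{align*}
By the Cauchy--Schwarz inequality, $c^2\le((c-b)^2/h+b)(h+b)$, and $h+b=a$.
So the last expression is at least
\[
 \frac2h\left(\frac{\|\bar x\|_2^2}{a}-b\right)
 =2+\frac{2(\|\bar x\|_2^2-a^2)}{ah}
 \ge2+\|\bar x\|_2^2-a^2=1+\theta+\|\bar x\|_2^2 . \qedhere
\]
\end{proof}

Combining the lemmas with Proposition \ref{Prop: active} gives the robustness
of both algorithms.

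\begin{theo} \label{Theo: upper}
Let $M$ be of the form (\ref{Eq: model}) and let Assumption \ref{Assump} hold.
\begin{enumerate}
\item[a)] If $\|N\|_2<\sigma\,\dfrac{1-\mu^2}{2\sqrt{1+\mu^2}}$, then ER
 returns $\IC^*$.
\item[b)] If $\|N\|_2<\bar\sigma\,\phi_{1/r}(\mu)$, and in particular if
 $\|N\|_2<\sigma\,\phi_{1/r}(\mu)$, then CER returns $\IC^*$.
\end{enumerate}
In either case, the output $\IC$, suitably ordered, satisfies
$\|M(\IC)-F\|_2\le\|N\|_2$.
\end{theo}
\begin{proof}
We may assume $\Pi=I$. After scaling, we may also assume $\sigma=1$ in a) and
$\bar\sigma=1$ in b). Choose $\epsilon$ with
$\|N\|_2<\epsilon<\phi_\theta(\mu)$.

Take $B\in\Real^{r\times\rho}$ with $B^\top B=I$ and
$BB^\top=I-\theta ee^\top$. Thus, $B$ is orthogonal in a), and its columns span
the orthogonal complement of $e$ in b). In b), we have $e^\top WJ=e^\top J=0$.
So in both cases
\[
 MJ=\bar F\bar W+\bar N \quad\mbox{with}\quad
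 \bar F=FB,\quad \bar W=B^\top WJ,\quad \bar N=NJ,
\]
where $\bar F^\top\bar F\succeq I$ and $\|\bar N\|_2\le\epsilon$. Put
$\bar k_i=B^\top k_i$, so that $\|\bar k_i\|_2^2=\|k_i\|_2^2-\theta$. For each
$i$, we have
\begin{equation} \label{Eq: Si}
 \bar W\bar W^\top\succeq S_i:=I+\frac{\bar k_i\bar k_i^\top}{1+\theta}.
\end{equation}
In a), this follows from $WW^\top=I+KK^\top$. In b), we write
\[
 x^\top\bar W\bar W^\top x=\min_{c\in\Real}\sum_{j=1}^m(x^\top B^\top We_j-c)^2
\]
and keep only the terms $j=1,\ldots,r$ and $j=r+i$. Since $B^\top e=0$, they add
up to $\|x\|_2^2+rc^2+(x^\top\bar k_i-c)^2$. The minimum of this over $c$ is
$x^\top S_ix$, which proves (\ref{Eq: Si}).

Lemma \ref{Lemm: subspace} therefore applies with $S=S_i$ and gives
\[
 \|\psi(S_i)^{-1/2}\bar W(I-VV^\top)\|_2\le1 .
\]
Suppose that $Pz=0$. Then $V^\top z=0$, and in b) also $e^\top z=0$. Hence,
$Jz=z$ and $B^\top Wz=\bar W(I-VV^\top)z$. We conclude that
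\begin{equation} \label{Eq: kernel}
 (B^\top Wz)^\top\psi(S_i)^{-1}(B^\top Wz)\le\|z\|_2^2
 \qquad\mbox{whenever } Pz=0 .
\end{equation}

Let $G$ consist of the first $r$ columns of $P$. If $Gx=0$, take $z=(x;0)$.
Then $Wz=x$ and $\|B^\top x\|_2=\|x\|_2$. Since $\psi(S_i)^{-1}\succeq2I$,
inequality (\ref{Eq: kernel}) gives $2\|x\|_2^2\le\|x\|_2^2$, so $x=0$. Thus,
$G$ is nonsingular, and we can write $P=(G,Gx_1,\ldots,Gx_\ell)$.

Now take $z=(x_i;-e_i)$ and put $\bar x_i=B^\top x_i$. In b), $e^\top z=0$
means $e^\top x_i=1$. So $\|x_i\|_2^2=\|\bar x_i\|_2^2+\theta$ in both cases,
and (\ref{Eq: kernel}) reads
\[
 (\bar x_i-\bar k_i)^\top\psi(S_i)^{-1}(\bar x_i-\bar k_i)
 \le1+\theta+\|\bar x_i\|_2^2 .
\]
By Lemma \ref{Lemm: phi}-c, $\epsilon<\phi_\theta(\|k_i\|_2)$. Lemma
\ref{Lemm: ball}, with $\|k_i\|_2$ in place of $\mu$, then forces
$\|\bar x_i\|_2<a$, that is, $\|x_i\|_2<1$. By Proposition \ref{Prop: active},
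the active indices are exactly $1,\ldots,r$. Finally,
$M(\IC^*)-F=N^{(1)}$ has norm at most $\|N\|_2$.
\end{proof}

\subsection{Optimality of the Noise Levels}

We show that neither strict inequality in Theorem \ref{Theo: upper} can be made
weak. The examples tilt one direction of the data into an additional dimension
and then use the noise to decouple the two resulting rows.

\begin{lemm} \label{Lemm: tilt}
Let $s$ and $p$ be as in (\ref{Eq: spq}), and define $\alpha\in(0,\pi/4)$ by
$\sin^2\alpha=p/s$. Let $Z\in\Real^{(\rho+1)\times\rho}$ be the isometry
\[
 Zx=(x_1\cos\alpha,\ x_1\sin\alpha,\ x_2,\ldots,x_\rho)^\top .
\]
Suppose that $\bar W\in\Real^{\rho\times m}$ and a unit vector $z$ satisfy
$\bar W\bar W^\top=\diag(s,1,\ldots,1)$ and $\bar Wz=\sqrt p\,e_1$. Then there
is a matrix $N_0$ with $\|N_0\|_2=\phi_\theta(\mu)$ such that
\begin{equation} \label{Eq: tilt}
 Z\bar W+N_0=
 \bigl(\sqrt s\cos^2\!\alpha\; v^\top;\ \sqrt s\sin^2\!\alpha\; z^\top;\ R\bigr),
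\end{equation}
where $(v^\top;z^\top;R)$ has orthonormal rows.
\end{lemm}
\begin{proof}
The first row of $\bar W$ has length $\sqrt s$ and inner product $\sqrt p$ with
$z$. It therefore equals $\sqrt s(v\cos\alpha+z\sin\alpha)^\top$ for a unit
vector $v$ orthogonal to $z$. Let $R$ consist of the other rows. They are
orthonormal and orthogonal to $z$ and to the first row, hence also to $v$. The
matrix
\[
 N_0=-\sqrt s\sin\alpha\cos\alpha\,(z^\top;v^\top;0)
\]
satisfies (\ref{Eq: tilt}). Its squared norm is $p(1-p/s)$, which is
$\phi_\theta(\mu)^2$ by Lemma \ref{Lemm: phi}-a.
\end{proof}

\begin{theo} \label{Theo: lower}
Let $r\ge2$, $\sigma>0$ and $1/\sqrt r\le\mu<1$ be given.
\begin{enumerate}
\item[a)] For all $d,m>r$, there is a nonnegative $d$-by-$m$ matrix with two
 representations (\ref{Eq: model}) whose basis index sets differ. Both satisfy
 Assumption \ref{Assump} with the given $\sigma$ and $\mu$, and both have
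 $\bar\sigma=\sigma$ and $\|N\|_2=\sigma\phi_{1/r}(\mu)$. Hence, no algorithm
 solves every instance of Problem \ref{Prob} at this noise level, even if it
 knows $\sigma$ and $\mu$.
\item[b)] There is an instance with $d=m=r+1$, the given $\sigma$ and $\mu$,
 and $\|N\|_2=\sigma\phi_0(\mu)$, on which ER returns all $r+1$ indices.
\end{enumerate}
\end{theo}
\begin{proof}
By scaling, we may take $\sigma=1$. Let $k$ be the point of length $\mu$ on the
segment from $e/r$ to $e_1$ in $\Real^r$.

a) Let $\theta=1/r$ and $\rho=r-1$. Put $\bar w=(e+k)/(r+1)$ and
\[
 W=(I,k,\bar w,\ldots,\bar w)\in\Real^{r\times m}_+,
\]
with $m-r-1$ copies of $\bar w$. The vector $\bar w$ is the mean of the columns
of $W$. It is a convex combination of $e/r$ and $k$, so $\|\bar w\|_2\le\mu$.

Choose $B$ as in the proof of Theorem \ref{Theo: upper}, with first column
$(e_1-e/r)/a$. Then $B^\top e_1=ae_1$ and $B^\top k=be_1$. The matrix
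\[
 \bar W=B^\top(W-\bar we^\top)=B^\top W-\frac{b}{r+1}\,e_1e^\top
\]
satisfies
$\bar W\bar W^\top=I+\frac{r}{r+1}b^2e_1e_1^\top=\diag(s,1,\ldots,1)$. For
$z=(e_1-e_{r+1})/\sqrt2$, we have $\bar Wz=(h/\sqrt2)e_1=\sqrt p\,e_1$. So Lemma
\ref{Lemm: tilt} provides $\alpha$, $Z$ and $N_0$. Define
\[
 \eta=\frac{b\tan\alpha}{r+1}\,(\sin\alpha,-\cos\alpha,0,\ldots,0)^\top
 \in\Real^r .
\]
For a number $t\ge1$, set
\[
 F=(ZB^\top+\eta e^\top;\ te^\top), \qquad N=(N_0;0), \qquad M=FW+N .
\]
These matrices have $r+1$ rows. Since $Z^\top\eta=0$, we have
$F^\top F=BB^\top+(\|\eta\|_2^2+t^2)ee^\top$. Hence,
$\sigma_r(F)=\bar\sigma=1$. Using $e^\top W=e^\top$ and
$\frac{b}{r+1}Ze_1+\eta=\frac{b}{(r+1)\cos\alpha}e_1$, we obtain
\[
 M=\Bigl(Z\bar W+N_0+\frac{b}{(r+1)\cos\alpha}\,e_1e^\top;\ te^\top\Bigr).
\]
By (\ref{Eq: tilt}) and $e^\top z=0$, the second row of $M$ is a multiple of
$z^\top$, and all the other rows are orthogonal to $z$.

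The matrix $T=I-2zz^\top$ is the permutation matrix that exchanges $1$ and
$r+1$. Let $D=\diag(1,-1,1,\ldots,1)$. The structure of the rows gives $MT=DM$,
and therefore
\[
 M=FW+N=(DF)(WT)+DNT .
\]
The two representations have the same values of $\sigma$, $\bar\sigma$, $\mu$
and $\|N\|_2$. Their basis index sets are $\{1,\ldots,r\}$ and
$\{2,\ldots,r+1\}$.

To obtain nonnegativity, multiply on the left by a matrix
$O\in\Real^{d\times(r+1)}$ with orthonormal columns, the last of which is
$e/\sqrt d$. This preserves all the parameters. Each entry of $OF$, $ODF$ and
$OM$ is $t/\sqrt d$ plus a number independent of $t$. So all three matrices are
nonnegative for large $t$.

b) Let $\theta=0$, $\rho=r$ and $W=(I,k)$. Choose an orthogonal matrix $B$ with
first column $k/\mu$. Then $\bar W=B^\top W$ and $z=(k/\mu;-1)/\sqrt2$ satisfy
the hypotheses of Lemma \ref{Lemm: tilt}. Set $F=ZB^\top$ and $M=FW+N_0$.

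By (\ref{Eq: tilt}), the rows of $M$ are mutually orthogonal. The second row is
strictly the shortest, because $\alpha<\pi/4$ and
$\sqrt s\sin^2\alpha=p/\sqrt s<1$. Thus, the kernel of $P$ is spanned by $z$,
which means $P=(G,Gk/\mu)$ with $G$ nonsingular. By Proposition
\ref{Prop: active}, every index is active. Since $F$ has orthonormal columns,
multiplication on the left by an orthogonal matrix turns it into the
nonnegative matrix $(I;0)$. This does not affect the output of ER.
\end{proof}

For fixed $\mu$, we have $\phi_{1/r}(\mu)\to\phi_0(\mu)$ as $r\to\infty$.
Theorems \ref{Theo: upper}-a and \ref{Theo: lower}-a therefore show that the
original algorithm is already optimal among guarantees of the form
(\ref{Eq: old}).

\begin{coro}
Let $0<\mu<1$. There is an algorithm that, for all $r$, $d$ and $m$, solves
every instance of Problem \ref{Prob} with parameter $\mu$ and $\|N\|_2<c\sigma$
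if and only if $c\le\phi_0(\mu)$. In that case, ER is such an algorithm.
\end{coro}

\section{Rounding Without Dimension Reduction}
\label{Sec: direct}

The SVD in Algorithm \ref{Alg: ER} lets the noise in every column affect the
choice of the subspace. Algorithm \ref{Alg: DER} omits this step. We certify
its output by an ellipsoid built from the basis columns alone.

\begin{algorithm}[ht]
\caption{Direct Ellipsoidal Rounding (DER)} \label{Alg: DER}
\textbf{Input:} $M\in\Real^{d\times m}$ and $r$. \quad
\textbf{Output:} $\IC$.
\begin{enumerate}
\item[\textbf{1:}] Compute an optimal solution $u$ of $\Dual(M)$.
\item[\textbf{2:}] Return $\IC=\{i : u_i>1/2\}$.
\end{enumerate}
\end{algorithm}

\subsection{Robustness Under a Bound on Submatrices}

Assume again that $\Pi=I$, and let $G=M(\IC^*)=F+N^{(1)}$. When $G$ has rank
$r$, put
\[
 \tau=\sigma_r(G), \qquad Q=I-GG^+, \qquad
 L_0=(G^+)^\top G^++\tau^{-2}Q .
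\]
Then $L_0\succ0$, $\|L_0\|_2=\tau^{-2}$, $G^\top L_0=G^+$ and $G^\top L_0G=I$.
The matrix $L_0$ is the one given by the supergradient formula of \cite{LX20}
at the indicator vector of $\IC^*$. The next lemma also shows that Step 1 need
not be solved exactly.

\begin{lemm} \label{Lemm: certificate}
Suppose that $G$ has rank $r$ and that $y_i^\top L_0y_i\le1-\zeta$ for all
$i>r$, where $0<\zeta\le1$. Let $u$ be feasible for $\Dual(M)$, with $g(u)$
within $\zeta/6$ of the optimal value. Then $\{i : u_i>1/2\}=\IC^*$.
\end{lemm}
\begin{proof}
Put $g_0=\log\det(G^\top G)$. Apply Cauchy's interlacing theorem to the
compression of $L\succ0$ to the range of $G$. This gives
\begin{equation} \label{Eq: interlace}
 f(L)\ge g_0-\log\det(G^\top LG),
\end{equation}
with equality if that range is spanned by eigenvectors for the $r$ smallest
eigenvalues of $L$. Every $r$-by-$r$ matrix $X\succ0$ satisfies
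$\operatorname{tr}X-r\ge\log\det X$. Taking $X=G^\top LG$, we see that
$g\ge g_0$ at the indicator vector of $\IC^*$. Hence, $g(u)\ge g_0-\zeta/6$.

Equality holds in (\ref{Eq: interlace}) for $L_0$. Inserting $L_0$ in
(\ref{Eq: g}) gives $g(u)\le g_0-\zeta\sum_{i>r}u_i$. So $u_i\le1/6$ for $i>r$.

For $j\le r$, consider
\[
 L_j=(G^+)^\top(I+\zeta e_je_j^\top)G^++(1+\zeta)\tau^{-2}Q .
\]
Its eigenvalues on the range of $G$ are at most $(1+\zeta)\tau^{-2}$. So
equality holds in (\ref{Eq: interlace}), and $f(L_j)=g_0-\log(1+\zeta)$. Also,
$L_j\preceq(1+\zeta)L_0$, so $y_i^\top L_jy_i\le1$ for $i>r$. Inserting $L_j$ in
(\ref{Eq: g}) gives
\[
 g(u)\le g_0-\log(1+\zeta)+\zeta u_j\le g_0-\zeta\log2+\zeta u_j .
\]
Therefore, $u_j\ge\log2-1/6>1/2$.
\end{proof}

To check the hypothesis of the lemma, write each nonbasis point as
\begin{equation} \label{Eq: xi}
 y_{r+i}=Gk_i+\xi_i, \qquad \xi_i=(N^{(1)},n_i)(-k_i;1), \qquad
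 \|\xi_i\|_2\le\nu\sqrt{1+\mu^2}.
\end{equation}

\begin{theo} \label{Theo: local}
Let $M$ be of the form (\ref{Eq: model}) and let Assumption \ref{Assump} hold.
If $\nu<\sigma\chi(\mu)$, where $\nu$ and $\chi$ are given by (\ref{Eq: nu})
and (\ref{Eq: chi}), then DER returns $\IC^*$. The output $\IC$, suitably
ordered, satisfies $\|M(\IC)-F\|_2\le\nu$.
\end{theo}
\begin{proof}
Since $\|N^{(1)}\|_2\le\nu$, we have $\tau\ge\sigma-\nu>0$. By (\ref{Eq: xi}),
\[
 \|L_0^{1/2}y_{r+i}\|_2\le\|k_i\|_2+\frac{\|\xi_i\|_2}{\tau}
 \le\mu+\frac{\nu\sqrt{1+\mu^2}}{\sigma-\nu}<1 .
\]
The last inequality is equivalent to $\nu<\sigma\chi(\mu)$. Lemma
\ref{Lemm: certificate} shows that the output is $\IC^*$, and
$M(\IC^*)-F=N^{(1)}$.
\end{proof}

Because $\nu\le\|N\|_2$, Theorem \ref{Theo: lower}-a also limits every guarantee
stated in terms of $\nu$. By (\ref{Eq: ratio}), no algorithm can improve
$\chi(\mu)$ by a factor of more than $9/8$ for all ranks. The ratio
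$\phi_0(\mu)/\chi(\mu)$ tends to one as $\mu\to1$.

\subsection{Application to Gaussian Noise}

Let the entries of $N$ be independent normal variables with mean $0$ and
standard deviation $\delta$, as in the synthetic experiments of \cite{Miz14}.
Then $\|N\|_2$ is of order $\delta(\sqrt d+\sqrt m)$, so (\ref{Eq: old})
requires $\delta=O(\sigma(1-\mu)/(\sqrt d+\sqrt m))$. Lemma
\ref{Lemm: certificate} yields a much weaker requirement for DER.

\begin{coro} \label{Coro: Gauss}
Let $t=2\sqrt{\log m}$. If
\[
 \delta\le\frac{\sigma}{6}\min\left\{\frac{1-\mu^2}{t},\
 \frac{\sqrt{1-\mu^2}}{\sqrt d+\sqrt{r+1}+t}\right\},
\]
then DER returns $\IC^*$ with probability at least $1-2/m$.
\end{coro}
\begin{proof}
Scale so that $\sigma=1$. The norm of a $d$-by-$(r+1)$ standard Gaussian matrix
exceeds $\sqrt d+\sqrt{r+1}+t$ with probability at most $\exp(-t^2/2)=m^{-2}$
\cite[Theorem II.13]{DS01}. The variable $k_i^\top F^+\xi_i$ is normal with mean
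$0$ and variance at most $2\delta^2$. So it exceeds $\sqrt2\,\delta t$ with
probability at most $m^{-2}$. By the union bound, with probability at least
$1-2/m$,
\[
 \nu\le\frac{\sqrt{1-\mu^2}}{6} \qquad\mbox{and}\qquad
 2k_i^\top F^+\xi_i\le\frac{1-\mu^2}{2}\quad\mbox{for all } i .
\]
On this event, $\tau\ge5/6$. From $F^+G=I+F^+N^{(1)}$ and $G^\top Q=0$, we get
\[
 F^+-G^+=F^+N^{(1)}G^+-(F^\top F)^{-1}(N^{(1)})^\top Q .
\]
Thus, $\|F^+-G^+\|_2\le11\nu/5$. Using (\ref{Eq: xi}),
\begin{align*}
 y_{r+i}^\top L_0y_{r+i}
 &=\|k_i\|_2^2+2k_i^\top G^+\xi_i+\xi_i^\top L_0\xi_i \\
 &\le\mu^2+\frac{1-\mu^2}{2}
   +\Bigl(\frac{22\sqrt2}{5}+\frac{72}{25}\Bigr)\nu^2
 \le\mu^2+\frac79(1-\mu^2)<1 .
\end{align*}
The claim follows from Lemma \ref{Lemm: certificate}.
\end{proof}

\begin{remark}
The first term of the minimum has the right order when $m\ge2r$ and $m$ is
large. Take $F=\sigma(I;0)$, and let every $k_i$ be the vector $k$ from the
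proof of Theorem \ref{Theo: lower}. Fix the positions of the last $r-1$ basis
vectors, and place the first one uniformly at random among the other $\ell+1$
positions. The Kullback--Leibler divergence between two placements is
$\sigma^2\|e_1-k\|_2^2/\delta^2\le2\sigma^2(1-\mu^2)^2/\delta^2$. By Fano's
inequality, every algorithm succeeds with probability at most
$(2\sigma^2(1-\mu^2)^2/\delta^2+\log2)/\log(\ell+1)$.
\end{remark}

\section{Concluding Remarks}
\label{Sec: concluding}

We showed that $\sigma\phi_0(\mu)$ is the exact worst-case noise threshold of
ER. We also showed that, for $d,m>r$, the exact threshold of Problem \ref{Prob}
itself is $\sigma\phi_{1/r}(\mu)$, and that CER attains it with one SVD and one
MVEE computation. DER needs a noise bound only on submatrices with $r+1$
columns.

Three questions remain. Our lower bound uses one additional dimension, so the
threshold may be larger when $d=r$. For the noise measure $\nu$, we know only
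that the best rank-independent level lies between $\chi(\mu)$ and
$\phi_0(\mu)$. Finally, DER has no dimension reduction step, but evaluating its
objective requires an eigendecomposition. We have not run experiments, and it
remains to be seen whether DER can compete with ER in speed.

\begin{thebibliography}{99}

\bibitem{Aro13}
S.~Arora, R.~Ge, Y.~Halpern, D.~Mimno, A.~Moitra, D.~Sontag, Y.~Wu, and M.~Zhu.
A practical algorithm for topic modeling with provable guarantees.
In {\em Proc.\ ICML}, 2013.

\bibitem{Aro12}
S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra.
Computing a nonnegative matrix factorization -- provably.
In {\em Proc.\ STOC}, 2012.

\bibitem{BG24}
G.~Barbarino and N.~Gillis.
On the robustness of the successive projection algorithm.
arXiv:2411.16195, 2024.

\bibitem{Bit12}
V.~Bittorf, B.~Recht, C.~R\'e, and J.~A. Tropp.
Factoring nonnegative matrices with linear programs.
In {\em Proc.\ NIPS}, 2012.

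\bibitem{DS01}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In {\em Handbook of the Geometry of Banach Spaces}, Vol.~I. North-Holland, 2001.

\bibitem{DK70}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
{\em SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem{Don03}
D.~Donoho and V.~Stodden.
When does non-negative matrix factorization give a correct decomposition into
parts? In {\em Proc.\ NIPS}, 2003.

\bibitem{GL14}
N.~Gillis and R.~Luce.
Robust near-separable nonnegative matrix factorization using linear
optimization. {\em J. Mach. Learn. Res.}, 15:1249--1280, 2014. arXiv:1302.4385.

\bibitem{GV14}
N.~Gillis and S.~A. Vavasis.
Fast and robust recursive algorithms for separable nonnegative matrix
factorization. {\em IEEE Trans. Pattern Anal. Mach. Intell.}, 36:698--714, 2014.

\bibitem{GV15}
N.~Gillis and S.~A. Vavasis.
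Semidefinite programming based preconditioning for more robust near-separable
nonnegative matrix factorization. {\em SIAM J. Optim.}, 25:677--698, 2015.

\bibitem{Kha96}
L.~G. Khachiyan.
Rounding of polytopes in the real number model of computation.
{\em Math. Oper. Res.}, 21:307--320, 1996.

\bibitem{LX20}
Y.~Li and W.~Xie.
Best principal submatrix selection for the maximum entropy sampling problem:
scalable algorithms and performance guarantees. arXiv:2001.08537, 2020.

\bibitem{Miz14}
T.~Mizutani.
Ellipsoidal rounding for nonnegative matrix factorization under noisy
separability. {\em J. Mach. Learn. Res.}, 15:1011--1039, 2014. arXiv:1309.5701.

\bibitem{Miz16}
T.~Mizutani.
Robustness analysis of preconditioned successive projection algorithm for
general form of separable NMF problem. arXiv:1506.08387, 2015.

\bibitem{Nik15}
A.~Nikolov.
Randomized rounding for the largest simplex problem.
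In {\em Proc.\ STOC}, 2015. arXiv:1412.0036.

\bibitem{Vav09}
S.~A. Vavasis.
On the complexity of nonnegative matrix factorization.
{\em SIAM J. Optim.}, 20:1364--1377, 2009.

\bibitem{Wed72}
P.-\AA. Wedin.
Perturbation bounds in connection with singular value decomposition.
{\em BIT}, 12:99--111, 1972.

\end{thebibliography}

\end{document}
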